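# The Price of Unknown State Statistics in Joint Communication and Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver must decode a message and estimate an i.i.d. channel state whose distribution is known only to lie in a compact family. All alphabets are finite. The capacity-distortion formula stated for this problem by Zhang, Vedantam and Mitra is shown to be false in general, and the correct function $C(D)$ is found. The loss at block length $n$ is then studied, for distortion levels above the minimum and with constraints imposed on every message. If the family is a finite union of polytopes whose members induce distinct channels with a common support, the logarithm of the largest code size is $nC(D)-\kappa n^{2/3}+o(n^{2/3})$, where $\kappa\ge0$ is the value of a Gaussian design problem. For any finite union of polytopes the loss is $O((n^2\log n)^{1/3})$. A single small channel shows that $\kappa$ can be positive, that the logarithmic factor can be necessary, and that for compact families the loss can exceed any prescribed $o(n)$ sequence.

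## I. Introduction

This paper concerns a receiver that must decode a message and also estimate the states of the channel that carried it. The states are i.i.d. and are observed at neither terminal. When their distribution is known, Zhang, Vedantam and Mitra [1], [2] showed that the estimation requirement acts as an input cost. For a distribution $q$ known only to lie in a family $\Theta$, [1, Sec. V-B] appeals to the compound channel coding theorem [3] and states that the capacity-distortion function is

$$\sup\Big\{\inf_{q\in\Theta}I(P,V_q):\ \sum_xP(x)d^*_q(x)\le D\ \text{ for all }q\in\Theta\Big\}.\tag{1}$$

Here $V_q$ is the channel averaged over the state, and $d^*_q(x)$ is the least distortion attainable with input $x$ when $q$ is known.

Formula (1) asserts that ignorance of $q$ costs the estimator nothing. We determine how far this is true, for finite alphabets and compact $\Theta$. The formula can fail when different members of $\Theta$ induce the same channel, and Theorem 1 corrects it. Our main concern is the cost that remains when (1) is correct. Take a distortion level above the minimum, and impose the error and distortion constraints on every message. The loss from $nC(D)$, in nats, is then as follows.

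| Family $\Theta$ | Loss | Sharpness (Theorem 3) |
|---|---|---|
| Finite union of polytopes, inducing distinct channels with a common support | $\kappa n^{2/3}+o(n^{2/3})$, with a formula for $\kappa\ge0$ | $\kappa\approx0.1203$ in an example |
| Finite union of polytopes | $O((n^2\log n)^{1/3})$ | The order is attained |
| Compact | $o(n)$ | No better general bound exists |

Related work addresses different questions. The journal version [2] and the extensions [4], [5] assume known statistics. Reference [6] gives information-spectrum formulas, and bounds for mixtures of state distributions with known weights. In [7], [8] a fixed unknown parameter is itself the object of sensing. For compound channels without an estimation requirement, Polyanskiy [9] found the second-order term under regularity assumptions, and it is of order $\sqrt n$. We know of no earlier correction of (1), and of no second-order result for this problem.

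The mechanism behind the larger loss is simple. A letter that is useless for communication may be the only one that tells the receiver which estimator to apply. Sending it $m$ times costs order $m$ nats. It leaves an excess distortion of order $m^{-1/2}$, whose removal costs order $n/\sqrt m$ nats.

Several of the statistical ideas are borrowed. Learning an estimator from the other observations is the empirical Bayes method [10]. In partial monitoring, Rustichini [11] took the worst case over indistinguishable distributions, and costly exploration leads to $n^{2/3}$ regret [12]. The same balance occurs in minimax choice of a sample size [13]. Gaussian limits for piecewise linear losses are used in [14].

Section II gives the model. Section III finds $C(D)$, and Section IV finds the coefficient of $n^{2/3}$. Section V contains the examples. Section VI treats averaged criteria and a loss of order $n^{3/5}$, and Section VII concludes.

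## II. Channel Model

The alphabets $\mathcal X,\mathcal Y,\mathcal S$ are finite. The channel $W(y|x,s)$ is memoryless, and the distortion measure is $d:\mathcal S\times\mathcal S\to[0,T]$. The states are i.i.d. with a law $q$ from a nonempty compact set $\Theta$, independently of the message. A code consists of a deterministic encoder, decoder and state estimator $\mathcal Y^n\to\mathcal S^n$, none of which depends on $q$.

Logarithms are natural and $\|\cdot\|$ is the $\ell_1$ norm. The letters $K,c$ denote positive constants independent of $n$, which may change from line to line.

**Definition 1 (Capacity-distortion function).** $C(D)$ is the supremum of the rates of code sequences whose average error probability, maximized over $q$, tends to zero, and whose expected distortion per symbol, maximized over $q$, has limit superior at most $D$.

**Definition 2 (Backoff).** Fix $\epsilon\in(0,1)$. Let $M^*_n$ be the largest size of a length-$n$ code that has, for every $q\in\Theta$ and every message, error probability at most $\epsilon$ and expected distortion per symbol at most $D$. The backoff is $B_n=nC(D)-\log M_n^*$.

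Let $\mathcal H$ be the polytope of randomized one-shot estimators $h(\hat s|x,y)$. For $u\in\mathbb R^{\mathcal S}$ put

$$V_u(y|x)=\sum_su(s)W(y|x,s),\qquad \ell_x(h,u)=\sum_{s,y,\hat s}u(s)W(y|x,s)h(\hat s|x,y)d(s,\hat s).$$

For an input distribution $P$ put $L_P(h,u)=\sum_xP(x)\ell_x(h,u)$. This loss is affine in $h$ and linear in $u$, and $|L_P(h,u)|\le T\|u\|$. We have $d_q^*(x)=\min_h\ell_x(h,q)$ and $\min_hL_P(h,q)=P\cdot d_q^*$.

Let $F(P)=\min_{q\in\Theta}I(P,V_q)$. This function is concave and continuous. Rounding $P$ to a nearest $n$-type changes it by $O(\log n/n)$.

**Definition 3 (Families).** $\Theta$ is *polyhedral* if it is a finite union of polytopes. It is *identifiable* if $q\mapsto V_q$ is injective on $\Theta$. It has *common support* if $\{(x,y):V_q(y|x)>0\}$ is the same for all $q\in\Theta$.

*Remark:* Polyhedrality enters through Hoffman's bound [15]. If a finite system of linear equations and weak inequalities is solvable, then a point violating it by at most $\xi$ is within $K\xi$ of a solution. The constant depends only on the coefficient matrix. For points in a fixed compact set and a fixed finite list of systems, solvability is automatic once $\xi$ is small, because an unsolvable system has positive minimum violation on that set.

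## III. A Constrained Minimax Formulation

Let $\Theta^\sharp$ consist of all convex combinations of members of $\Theta$ that induce one and the same channel. It is compact by Carathéodory's theorem. Define

$$\rho(P)=\max_{q\in\Theta^\sharp}P\cdot d^*_q,\qquad D_{\min}=\min_P\rho(P).$$

**Theorem 1.** *No rate is achievable for $D<D_{\min}$. For $D\ge D_{\min}$,*

$$C(D)=\max\{F(P):\rho(P)\le D\}.\tag{2}$$

*If $D>D_{\min}$, then $B_n\ge-K\sqrt n$ and $B_n=o(n)$. If in addition $\Theta$ is polyhedral, then $B_n=O((n^2\log n)^{1/3})$.*

*Remark:* If $\Theta$ is identifiable or convex, then $\Theta^\sharp=\Theta$ and (2) reduces to (1).

The proof rests on a lemma that separates coding from statistics. For an $n$-type $P$, the *data* are independent outputs, $nP(x)$ of them with law $V_q(\cdot|x)$ for each $x$. A *rule* $\varphi$ maps the data to $\mathcal H$. Additional randomization is harmless, since it can be averaged out. Put

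$$\rho_n(P)=\min_\varphi\max_{q\in\Theta}\mathbf E_qL_P(\varphi,q).$$

**Lemma 1.** *There is a constant $K$ such that, for large $n$:*

*(a) For any code of size $M$ as in Definition 2, the most frequent codeword type $P$ satisfies $\rho_n(P)\le D$ and $\log M\le nF(P)+K\sqrt n$.*

*(b) If an $n$-type $P$ satisfies $\rho_n(P)\le D-K/n$, there is such a code of length $n+|\mathcal X|$, with error probability at most $1/n$ and $\log M\ge nF(P)-K\sqrt n\log^2n$.*

*Proof:* (a) Fix a codeword $x^n$ of type $P$. Once all outputs other than $Y_i$ are given, $\hat S_i$ is a function $h_i$ of $Y_i$. Those outputs are independent of $(S_i,Y_i)$, so $\mathbf E_qd(S_i,\hat S_i)=\mathbf E_q\ell_{x_i}(h_i,q)$. Let $\varphi(\cdot|x,\cdot)$ be the average of the $h_i$ with $x_i=x$. Then, for all $q$,

$$\frac1n\sum_i\mathbf E_qd(S_i,\hat S_i)=\mathbf E_qL_P(\varphi,q).\tag{3}$$

Hence $\rho_n(P)\le D$. By Wolfowitz's strong converse [16, Ch. 3], a code of constant type $P$ with maximal error $\epsilon$ on a channel $V$ has at most $\exp(nI(P,V)+K\sqrt n)$ words, uniformly in $P$ and $V$. There are polynomially many types, so (a) follows.

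(b) We use the standard universal coding argument [17]. Let $k=|\mathcal X||\mathcal Y|$, $\gamma=F(P)-n^{-1/2}\log^2n$, and $M=\lfloor e^{n\gamma}/(8n(n+1)^{3k})\rfloor$. If $M=0$, use a single codeword instead. Draw $2M$ words independently and uniformly from the type class. The decoder seeks the unique word whose empirical mutual information with the output is at least $\gamma$.

For a fixed output, a random word passes this test with probability at most $(n+1)^{2k}e^{-n\gamma}$. Among the outputs having joint type $J$ with word $m$, let $b(m,J)$ be the fraction for which another word passes. Then $\mathbf E\sum_Jb(m,J)\le1/(4n)$. Thus some realization contains $M$ words with $\sum_Jb(m,J)\le1/(2n)$, and we keep these.

Under any memoryless channel, the output is uniform given its joint type with the input. Also, Hoeffding's inequality and the continuity bound for entropy show that, except with probability $1/(2n)$, the empirical mutual information of the true word is within $Kn^{-1/2}\log^{3/2}n$ of $I(P,V_q)$. The error probability is therefore at most $1/n$ for every message and every $q$.

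Now append one copy of each input letter to every codeword. Let $\varphi$ attain $\rho_n(P)$, put $N_x=nP(x)$, and first suppose that the codeword is known. For the $j$th of the $N_x+1$ positions carrying $x$, form data by deleting that position and the appended copies of the other letters. These data have the required law and are independent of the state and output $(S_i,Y_i)$ at that position. Declare the quantile of order $j/(N_x+2)$ of $\varphi(\cdot|x,Y_i)$, for a fixed ordering of $\mathcal S$.

For any distribution on $\mathcal S$, the number of these quantiles equal to a given symbol differs by at most $2$ from $N_x+1$ times its probability. The law of the data does not depend on $j$. Hence the total expected distortion is at most $n\rho_n(P)+O(1)$. Using the decoded word in place of the true one adds $O(1)$. **Q.E.D.**

*Proof of Theorem 1:* Let $\bar q=\sum_j\mu_jq_j$, where the $q_j\in\Theta$ induce the same channel. The data have the same law under each $q_j$, so every rule satisfies

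$$\sum_j\mu_j\mathbf E_{q_j}L_P(\varphi,q_j)=\mathbf EL_P(\varphi,\bar q)\ge P\cdot d^*_{\bar q}.$$

Thus $\rho_n\ge\rho$. Averaging (3) over messages also shows that a code with mean codeword type $\bar P$ has worst-case distortion at least $\rho(\bar P)$. If its error probability vanishes, Fano's inequality bounds its rate by $F(\bar P)+o(1)$. Taking a limit point of $\bar P$ proves the converse.

Let $D>D_{\min}$, and let $P^*$ attain the maximum in (2). Fix $\nu>0$ and a fully supported $P^\circ$ with $\rho(P^\circ)\le D-\nu$. For $n^{-1/3}\le\alpha\le1$, round $(1-\alpha)P^*+\alpha P^\circ$ to an $n$-type $P$. Every letter occurs at least $c\alpha n$ times. With probability at least $1-1/n$, the empirical channel $\hat V$ is therefore within $\xi=K\sqrt{\log n/(\alpha n)}$ of $V_q$.

Let $\omega(\xi)$ be the largest distance from $\Theta^\sharp$ of a convex combination of $|\mathcal S|$ members of $\Theta$ whose channels are pairwise within $\xi$. By compactness, $\omega(\xi)\to0$ as $\xi\to0$. If $\Theta$ is polyhedral, then $\omega(\xi)=O(\xi)$. To see this, apply Hoffman's bound to the system saying that each of the $|\mathcal S|$ points lies in its polytope and that their channels agree.

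The rule forms $A=\{q\in\Theta:\|V_q-\hat V\|\le\xi\}$ and, if $A$ is nonempty, chooses a minimax estimator for $A$. By the minimax theorem and Carathéodory's theorem,

$$\min_h\max_{q\in A}L_P(h,q)=\max_{q\in\operatorname{conv}A}P\cdot d_q^*\le\rho(P)+T\omega(2\xi).$$

Since $\rho$ is convex and $F$ is concave,

$$\rho_n(P)\le D-\nu\alpha+T\omega(2\xi)+K/n,\qquad F(P)\ge(1-\alpha)F(P^*)-O(\log n/n).$$

Apply Lemma 1(b) with $\alpha$ fixed and arbitrarily small. This proves (2) and $B_n\le o(n)$. Lemma 1(a) and $\rho_n\ge\rho$ give $B_n\ge-K\sqrt n$. In the polyhedral case, take $\alpha$ to be a large multiple of $(\log n/n)^{1/3}$.

Finally, the right side of (2) is nondecreasing in $D$. A diagonal sequence of codes with $D\downarrow D_{\min}$ therefore proves achievability at $D_{\min}$. **Q.E.D.**

*Discussion:* If $\Theta$ is convex, the minimax theorem gives one estimator with worst-case loss $\rho(P)$. Then $\rho_n=\rho$, and $\alpha=K/n$ gives $B_n=O(\sqrt n\log^2n)$ for $D>D_{\min}$. This includes known statistics. The larger losses below are caused by the need to learn the estimator.

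## IV. The Second-Order Term

In this section $\Theta$ is polyhedral and identifiable, has common support, and $D>D_{\min}$. Write $C=C(D)$ and $\delta=n^{-1/3}$.

Let $P^*$ be a maximizer in (2). For a direction $\Delta$ pointing into the simplex, let $F'(P^*;\Delta)$ be the one-sided directional derivative. It is finite, because Lagrange duality gives $F(P)\le C+K\max\{\rho(P)-D,0\}$. By concavity it is superadditive in $\Delta$.

Call $q\in\Theta$ *tight* if $P^*\cdot d_q^*=D$. Let

$$U_q=\{u:q+\alpha u\in\Theta\text{ for all small }\alpha>0\},\qquad \mathcal H_q=\{h\in\mathcal H:\ell_x(h,q)=d_q^*(x)\text{ for all }x\}.$$

Given a *precision* $t\in(0,\infty)^{\mathcal X}$ and an unknown $u\in U_q$, consider the independent observations

$$Z_x\sim\mathcal N\big(V_u(\cdot|x),\ \Sigma_{q,x}/t_x\big),\qquad x\in\mathcal X.\tag{4}$$

Here $\Sigma_{q,x}=\operatorname{diag}(v)-vv^{\mathsf T}$ with $v=V_q(\cdot|x)$. With $\psi$ ranging over measurable $\mathcal H_q$-valued rules, put

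$$G_q(P^*,t)=\inf_\psi\sup_{u\in U_q}\mathbf E_uL_{P^*}(\psi(Z),u).$$

Call $(P^*,\Delta,t)$ *admissible* if $P^*$ is a maximizer, $\sum_x\Delta(x)=0$, $t_x\le\Delta(x)$ whenever $P^*(x)=0$, and

$$\Delta\cdot d_q^*+G_q(P^*,t)\le0\quad\text{for every tight }q.\tag{5}$$

Thus $\Delta$ must supply both the missing letters and enough distortion slack to pay for the remaining uncertainty.

**Theorem 2.** *Let $\Theta$ be polyhedral and identifiable with common support, and let $D>D_{\min}$. For every $\epsilon\in(0,1)$,*

$$\log M_n^*=nC(D)-\kappa n^{2/3}+o(n^{2/3}),\qquad \kappa=\inf_{(P^*,\Delta,t)\ \mathrm{admissible}}-F'(P^*;\Delta),$$

*and $0\le\kappa<\infty$.*

We need two lemmas. The first combines local rules into a global one.

**Lemma 2.** *Suppose the law of an observation depends on $u\in A\subset\mathbb R^{\mathcal S}$, and rules take values in a compact set $\mathcal H'\subset\mathcal H$. Suppose that for each $v\in A$ some rule has $\mathbf E_uL_P\le\gamma$ for all $u\in A$ with $\|u-v\|\le r$. Let $\hat u$ be an independent estimate, with countably many values in $A$ and $\mathbf E_u\|\hat u-u\|^2\le\sigma^2$. Then some rule using the observation and $\hat u$ has $\mathbf E_uL_P\le\gamma+3T\sigma^2/r$ throughout $A$.*

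*Proof:* Let $h_v$ minimize $L_P(\cdot,v)$ on $\mathcal H'$, so that $L_P(h_v,v)\le\gamma$. Whenever the rule for $v$ outputs an $h$ with $L_P(h,v)>L_P(h_v,v)+2Tr$, replace it by $h_v$. This lowers the loss throughout the ball.

Now use the rule for $\hat u$, and put $e=\|\hat u-u\|$. If $e\le r$, the conditional expected loss is at most $\gamma$. Otherwise the loss is at most $\gamma+2Tr+Te\le\gamma+3Te^2/r$. **Q.E.D.**

Suitable estimates exist because

$$\|q-q'\|\le K\|V_q-V_{q'}\|,\qquad q,q'\in\Theta.\tag{6}$$

Indeed, for two polytopes $\Theta_i,\Theta_j$ of $\Theta$, the cone generated by $\Theta_i-\Theta_j$ is closed. By identifiability it meets the kernel of $u\mapsto V_u$ only at zero, and compactness of its unit sphere gives (6). By scaling, (6) holds on every $U_q$ with the same constant.

An approximate minimum-distance estimate, chosen from a countable dense subset, therefore has $\sigma^2\le K/m$ on $\Theta$ given $m$ outputs per letter. Likewise it has $\sigma^2\le K/\tau$ on $U_q$ given (4) with all $t_x=\tau$.

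**Lemma 3.** *Fix $R,\tau>0$. Let $q,q'\in\Theta$ with $\|q-q'\|\le R\delta$, and let all $t_x\ge\tau$. Let $u$ range over vectors with $\|u\|\le R$ and $q'+\delta u\in\Theta$. Consider the observation (4), and the data consisting of $\lceil t_xn^{2/3}\rceil$ outputs of each letter $x$ under $q'+\delta u$. Each can be simulated from the other without knowing $u$, with total variation error $o(1)$ uniformly in $q,q',t,u$.*

*Proof:* For each letter, the output counts are sufficient. Discard the impossible outputs and one further coordinate. By common support and compactness, the nonzero cell probabilities are bounded below.

We use [19, Lemma 3.1], which sharpens [18]. A multinomial vector with $m$ trials, plus uniform noise on the centered unit cube, is within total variation $O(m^{-1/2})$ of the Gaussian with the multinomial's mean and covariance. The bound is uniform when the cell probabilities are bounded below. Rounding removes the added noise, so the simulation works in both directions.

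Subtract $mV_{q'}(\cdot|x)$ and divide by $m\delta$. The resulting Gaussian has mean $V_u(\cdot|x)$ and covariance $\Sigma_{q'+\delta u,x}/(m\delta^2)$. The ratio of this covariance to $\Sigma_{q,x}/t_x$ tends uniformly to the identity. **Q.E.D.**

*Proof of Theorem 2:* Take $P^\circ$ and $\nu$ from the proof of Theorem 1. Fix $\eta>0$ and put $\tau=\frac\eta2\min_xP^\circ(x)$. Choose $r$ so that the penalty in Lemma 2 for $\sigma^2=K/\tau$ is at most $\eta\nu/4$.

For a maximizer $P^*$, put $\Delta^\circ=P^\circ-P^*$. Then

$$\Delta^\circ\cdot d_q^*\le-\nu\ \text{ for tight }q,\qquad F'(P^*;\Delta+\eta\Delta^\circ)\ge F'(P^*;\Delta)-\eta C.\tag{7}$$

If $q$ is tight, $h\in\mathcal H_q$ and $P=P^*+\delta\Delta$, then

$$L_P(h,q+\delta u)=D+\delta\big[\Delta\cdot d_q^*+L_P(h,u)\big].\tag{8}$$

Given $P^*$, let $(g_i)$ be the finite list of the following affine functions:

- those defining the polytopes of $\Theta$;
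- $\ell_x(h,\cdot)-\ell_x(h',\cdot)$, for all $x$ and all deterministic $h,h'$;
- $L_{P^*}(h,\cdot)-D$, for all deterministic $h$.

Let $\Lambda$ bound their Lipschitz constants. The signs of the $g_i(q)$ determine whether $q\in\Theta$, whether $q$ is tight, and the set $\mathcal H_q$.

*Achievability.* Let $(P^*,\Delta,t)$ be admissible, and round $P^*+\delta(\Delta+\eta\Delta^\circ)$ to an $n$-type $P_n$. For large $n$, each letter supplies $\lceil t_xn^{2/3}\rceil$ main outputs and $\lceil\tau n^{2/3}\rceil$ further outputs. We claim that for every $p\in\Theta$, some rule based on the main outputs has expected loss $L_{P_n}$ at most $D-\eta\nu\delta/2$ on the ball of radius $r\delta$ about $p$ in $\Theta$.

Choose a large constant $R>\Lambda r$. If $P^*\cdot d_p^*<D-R\delta$, a fixed estimator in $\mathcal H_p$ proves the claim.

Otherwise let $J=\{i:|g_i(p)|\le R\delta\}$, and consider the system

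$$g_i(q)=0\quad(i\in J),\qquad \operatorname{sgn}(g_i(p))\,g_i(q)\ge0\quad(i\notin J).$$

There are finitely many such systems, so Hoffman's bound gives a solution $q$ within $O(\delta)$ of $p$, uniformly in $p$. Any $p'\in\Theta$ in the ball has the same signs as $p$ outside $J$. Hence every point of the segment $(q,p']$ has the sign pattern of $p'$. It follows that $q\in\Theta$ and $p'-q\in U_q$.

Taking $p'=p$ shows that a deterministic $h\in\mathcal H_p$ belongs to $\mathcal H_q$. The function $L_{P^*}(h,\cdot)-D$ has its index in $J$, so $q$ is tight.

The ball thus consists of points $q+\delta u$ with $u\in U_q$ uniformly bounded. Take a Gaussian rule within $\eta\nu/4$ of $G_q(P^*,t)$, and transfer it by Lemma 3. By (5), (7) and (8), its expected loss is at most $D-\delta(3\eta\nu/4-o(1))$. This proves the claim.

Lemma 2, with radius $r\delta$ and an estimate from the further outputs, gives $\rho_n(P_n)\le D-\eta\nu\delta/4$. Lemma 1(b) and (7) yield

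$$\limsup n^{-2/3}B_n\le-F'(P^*;\Delta)+\eta C.$$

Hence $\limsup n^{-2/3}B_n\le\kappa$. Theorem 1 then gives $\kappa\ge0$.

*Converse.* Pass to a subsequence attaining $\liminf n^{-2/3}B_n$, and take $P_n$ from Lemma 1(a) for optimal codes. Since $B_n=o(n)$, we may assume that $P_n$ converges to a maximizer $P^*$. Put $\Delta_n=(P_n-P^*)/\delta$, which need not be bounded. By concavity,

$$-F'(P^*;\Delta_n)\le n^{-2/3}B_n+o(1).\tag{9}$$

Put $t'_x=P_n(x)/\delta+\tau$ and $t_x=t'_x+\tau$. We show that $(P^*,\Delta_n+\eta\Delta^\circ,t)$ is admissible for large $n$. The constraint on $t$ holds by the choice of $\tau$, so only (5) remains. All estimates below are uniform over tight $q$. Put

$$\gamma=-\Delta_n\cdot d_q^*+\eta\nu/2.$$

This is positive because $\rho(P_n)\le D$.

*Step 1: For fixed $R$ and large $n$, some Gaussian rule of precision $t'$ has expected loss at most $\gamma$ on $\{u\in U_q:\|u\|\le R\}$.*

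Fix a reference point for each sign pattern occurring in $\Theta$. Move $q$ a fraction $KR\delta$ of the way toward the reference point of its pattern, and call the result $q'$. It has the same signs as $q$. For $K$ large, every nonzero $|g_i(q')|$ exceeds $\Lambda R\delta$.

For the $u$ under consideration, $q'+\delta u$ has the signs of $q+\alpha u$ for small $\alpha>0$. It therefore lies in $\Theta$. Moreover, a deterministic estimator that is suboptimal at $q$ for letter $x$ is worse for that letter, at all these points, than a fixed deterministic member of $\mathcal H_q$.

Making these replacements in a rule attaining $\rho_n(P_n)$ gives an $\mathcal H_q$-valued rule $\varphi$ with expected loss at most $D$ at these points. By (8) at $q'$,

$$\mathbf EL_{P_n}(\varphi,u)\le-\Delta_n\cdot d^*_{q'}.$$

Replacing $L_{P_n}$ by $L_{P^*}$, and $d^*_{q'}$ by $d^*_q$, changes the two sides by $O(\|P_n-P^*\|)=o(1)$. The rule uses at most $\lceil t'_xn^{2/3}\rceil$ outputs of letter $x$, so Lemma 3 completes the step.

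*Step 2: For every $v\in U_q$, the same bound is attainable on the ball of radius $r$ about $v$ in $U_q$.*

Let $\bar g_i$ be the linear part of $g_i$. Call it *small* if $|\bar g_i(v)|\le2\Lambda r$. Consider the system

$$\bar g_i(v')=\bar g_i(v)\ \text{ if }\bar g_i\text{ is small},\qquad \operatorname{sgn}(\bar g_i(v))\,\bar g_i(v')\ge2\Lambda r\ \text{ otherwise}.$$

It is solved by $v$, and zero violates it by at most $2\Lambda r$. Hoffman's bound gives a solution with $\|v'\|\le Kr$, uniformly in $v$. For $\|w\|\le r$, all $\bar g_i$ have the same signs at $v+w$ and $v'+w$. Thus $v+w\in U_q$ implies $v'+w\in U_q$.

Let $h_v$ be a deterministic minimizer of $L_{P^*}(\cdot,v)$ on $\mathcal H_q$. For small $\alpha>0$, an optimal deterministic estimator at $q+\alpha v$ lies in $\mathcal H_q$ and has loss at most $D$ there. Hence $L_{P^*}(h_v,v)\le0$. If this number is below $-\Lambda r$, the constant rule $h_v$ suffices.

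Otherwise $L_{P^*}(h_v,\cdot)$ is small, and it is at most $\Lambda r$ on the ball about $v'$. Every deterministic $h\in\mathcal H_q$ whose loss functional is not small has loss at least $\Lambda r$ on that ball. Take the rule of Step 1 with $R=(K+1)r$, and replace all such $h$ by $h_v$. The remaining estimators have equal losses at $v+w$ and $v'+w$. Applying this rule to $Z+V_{v'-v}$ completes the step.

*Step 3: Conclusion.* By Gaussian sufficiency, an observation of precision $t$ can be split into independent observations of precisions $t'$ and $\tau$. Lemma 2 therefore gives $G_q(P^*,t)\le\gamma+\eta\nu/4$. With (7), this proves (5) for $\Delta_n+\eta\Delta^\circ$. In particular $\kappa<\infty$.

By (7) and (9), $\kappa\le n^{-2/3}B_n+\eta C+o(1)$. Let $n\to\infty$ and then $\eta\to0$. **Q.E.D.**

## V. Illustrative Examples

All the examples use one channel with Hamming distortion. Let $\mathcal X=\{0,1,2\}$, $\mathcal S=\{0,1,2,3\}$, and

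$$Y=\begin{cases}0,&X=0,\\ \mathbf 1\{S\ne0\},&X=1,\\ \mathbf 1\{S=1\},&X=2.\end{cases}\tag{10}$$

Inputs $0$ and $1$ form the scalar multiplicative channel of [1], with its active state split in three. Input $2$ will serve as a pilot. Whenever $q_0$ is a largest coordinate of $q$,

$$d_q^*=\big(1-q_0,\ \ 1-q_0-\max(q_1,q_2,q_3),\ \ 1-q_0-q_1\big).$$

For such $q$, the only decision that depends on $q$ is the estimate made when $X=Y=1$. We call it the *guess*.

Put $\lambda=\log(4/3)$ and $\beta=\max_{z\ge0}zQ(z)\approx0.16997$, where $Q$ is the standard Gaussian tail function. The constant $\beta$ is familiar from minimax selection [13], [14].

**Theorem 3.** *For the channel (10):*

*(a) There is a two-element family for which (1) is positive for every $D>0$, while $C(1/4)=0$ and no $D<1/4$ is attainable.*

*Each of the following holds for some family with $D=3/8>D_{\min}$, for which (1) is correct and $C(D)=3\lambda/4$.*

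*(b) The family satisfies the assumptions of Theorem 2, and $\kappa=\frac{3\lambda}2(3\beta^2/4)^{1/3}\approx0.1203$.*

*(c) The family is polyhedral with common support, and $B_n=(\frac{3\lambda}4+o(1))(n^2\log n)^{1/3}$.*

*(d) For a prescribed sequence $e_n\to0$, the family is compact and identifiable, and $B_n\ge ne_n$ for all large $n$.*

The rest of this section proves the theorem.

### A. Indistinguishable Statistics

Take $\Theta=\{(\frac12,0,\frac12,0),(\frac12,0,0,\frac12)\}$. Both members have $d_q^*=(\frac12,0,\frac12)$, so (1) is positive for every $D>0$. Their midpoint has $d_q^*=(\frac12,\frac14,\frac12)$, and $\rho(P)=\frac12-\frac14P(1)$. Thus $D_{\min}=1/4$, attained only by the constant input $1$. Theorem 1 proves (a).

### B. A Common Operating Point

The remaining families contain $q^\circ=(\frac12,\frac14,\frac14,0)$. Put $P^*=(\frac12,\frac12,0)$. In each family, direct substitution shows that every $q\in\Theta^\sharp$ has

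$$q_0\le\tfrac12,\qquad P^*\cdot d_q^*=\tfrac38,\qquad d_q^*(1)\le\tfrac14.$$

Write $P=P^*+(-a,a-b,b)$. The rows of $V_{q^\circ}$ have divergences $\lambda,\lambda/2,0$ from the Bernoulli$(1/4)$ law. Hence

$$I(P,V_{q^\circ})\le\frac{3\lambda}4-\frac\lambda2(a+b),\qquad P\cdot d^*_{q^\circ}=\frac38-\frac a4.\tag{11}$$

The quantity $I(P^*,V_q)$ is strictly decreasing in $q_0$ and equals $3\lambda/4$ at $q_0=1/2$. So at $D=3/8$, both (1) and (2) equal $3\lambda/4$, with unique maximizer $P^*$. Also $D_{\min}\le1/4$.

The gradient of $I(P,V_q)$ in $P$ is jointly continuous near $P^*$. By Danskin's theorem [20], $F'$ is the least directional derivative over the minimizing $q$, that is, over those with $q_0=1/2$. It is attained at $q^\circ$, and

$$F'(P^*;(-a,a-b,b))=-\tfrac\lambda2(a+b).\tag{12}$$

### C. Two Segments

Let $u^1=(-1,2,-1,0)$ and $u^2=(-1,-1,2,0)$, and take

$$\Theta=\{q^\circ+\theta u^j:\ 0\le\theta\le\tfrac1{16},\ j=1,2\}.\tag{13}$$

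This family satisfies the assumptions of Theorem 2, and every member is tight. On the two segments, $d_q^*$ equals $(\frac12+\theta,\frac14-\theta,\frac14-\theta)$ and $(\frac12+\theta,\frac14-\theta,\frac14+2\theta)$, respectively. Let $\Delta=(-a,a-b,b)$.

For $\theta>0$, the loss $L_{P^*}$ vanishes on $\mathcal H_q\times U_q$, so $G_q=0$. Since $\Delta\cdot d_q^*\le-a/4+(3b-2a)\theta$, condition (5) holds at these points whenever $2a\ge3b$.

At $q^\circ$, the optimal guesses are $1$ and $2$. For $u=\theta u^j$, guess $j$ has loss $0$ and the other guess has loss $3\theta/2$. In the coordinate $y=1$, the observation $Z_1$ has mean $\theta$ and variance $1/(4t_1)$. The observation $Z_2$ has mean $2\theta$ or $-\theta$, and variance $\sigma^2=3/(16t_2)$.

Even with $\theta$ known, the two error probabilities average at least $Q(3\theta/(2\sigma))$. Conversely, we may guess according to the sign of $Z_2-Z_1/2$, whose mean is $\pm3\theta/2$. Maximizing over $\theta$ gives

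$$\beta\sigma\le G_{q^\circ}(P^*,t)\le\beta\sqrt{\sigma^2+1/(16t_1)}.$$

Here $t_1$ is unrestricted and $t_2\le b$. Thus (5) at $q^\circ$ requires $a\ge\beta\sqrt{3/b}$, and it can be met whenever this inequality is strict.

The function $b+\beta\sqrt{3/b}$ has its unique minimum at $b=(3\beta^2/4)^{1/3}$. There $a=2b$, so the other constraints hold. Formula (12) and Theorem 2 prove (b).

### D. A Segment and a Point

Take $q^\diamond=(\frac12,\frac14,\frac18,\frac18)$ together with $q^v=(\frac12,\frac14-v,\frac14,v)$ for $0\le v\le\frac18$. The only indistinguishable pair is $q^\diamond$ and $q^0=q^\circ$. Put $\zeta=(\log n/n)^{1/3}$.

For a rule, let $\pi_\diamond$ and $\pi_v$ be the probabilities of a guess other than $1$ under $q^\diamond$ and $q^v$. Its expected losses are at least

$$\frac38-\frac a4+\frac{P(1)\pi_\diamond}8\qquad\text{and}\qquad\frac38-\frac a4+bv+P(1)v(1-\pi_v),\tag{14}$$

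respectively. Equality holds if it guesses only $1$ or $2$ and makes the other decisions optimally.

For achievability, fix $\eta>0$ and take $b=\zeta/2$ and $a=(1+3\eta)\zeta$, up to rounding. Guess $2$ if the frequency of ones among the pilot outputs is below $\frac14-(1+\eta)\zeta/2$, and guess $1$ otherwise. The Bernoulli divergence satisfies $D_{\rm KL}(\frac14-v\|\frac14)=(\frac83+o(1))v^2$ as $v\to0$. The Chernoff bound therefore gives

$$\pi_\diamond\le n^{-(1+\eta)^2/3+o(1)}=o(\zeta).$$

If $v\le(1+2\eta)\zeta/2$, the last two terms in (14) total at most $(1+2\eta)\zeta/4+o(\zeta)$. For larger $v$, we have $bv\le\zeta/16$, and Hoeffding's inequality gives

$$v(1-\pi_v)\le ve^{-cnbv^2}=O(\zeta/\log n).$$

Hence $\rho_n(P)\le3/8-c\zeta$. Lemma 1(b) and (12) give $B_n\le\frac{3\lambda}4(1+2\eta+o(1))n\zeta$.

For the converse, take $P$ from Lemma 1(a) for an optimal code. The bound just proved and (11) give $0\le a,b=O(\zeta)$. By (14), an optimal rule has $\pi_\diamond=O(\zeta)$. At $v=a/2+\eta\zeta$, it also has $\pi_v\ge c>0$.

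The data laws under $q^v$ and $q^\diamond$ differ only in the $nb$ pilots. Under $q^v$, their log-likelihood ratio has mean $\mu=(\frac83+o(1))nbv^2$ and variance $O(\log n)$. Chebyshev's inequality and a change of measure give

$$\pi_\diamond\ge\tfrac c2\exp\big(-\mu-K\sqrt{\log n}\big).$$

Thus $\mu\ge(\frac13-o(1))\log n$, that is, $bv^2\ge(\frac18-o(1))\zeta^3$. By the arithmetic-geometric mean inequality,

$$a+b+2\eta\zeta=b+2v\ge3(bv^2)^{1/3}\ge(\tfrac32-o(1))\zeta.$$

Apply (11) and let $\eta\to0$ to obtain (c).

### E. Arbitrarily Slow Convergence

For $k\ge4$ put $w_k=2^{-k}$. Choose increasing integers $n_k$ such that $e_n+n^{-1/4}\le\lambda w_k/4$ for $n\ge n_k$. Put $w_k'=w_k+\min\{w_k/2,1/(2n_{k+1})\}$. Let $\Theta$ consist of $q^\circ$, the pairs

$$(\tfrac12,w_k,\tfrac14,\tfrac14-w_k),\qquad(\tfrac12,w_k',\tfrac14-w_k',\tfrac14),$$

and their limit $(\frac12,0,\frac14,\frac14)$. This set is compact. It is identifiable because the values of $q_1$ are distinct.

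For $n_k\le n<n_{k+1}$, the data laws under the $k$th pair are within total variation $1/2$. Under the first member, any guess other than $2$ increases $\ell_1$ by at least $w_k$. Under the second, guess $2$ does so. One of these two errors has probability at least $1/4$.

Both members have $P\cdot d^*_q\ge3/8-a/4$. Thus $\rho_n(P)\le3/8$ forces $a\ge P(1)w_k\ge(\frac12-b)w_k$, and so $a+b\ge w_k/2$. By Lemma 1(a) and (11),

$$B_n\ge n\lambda w_k/4-K\sqrt n\ge ne_n$$

for large $n$. This proves (d). **Q.E.D.**

## VI. Further Issues

Both results in this section concern the channel (10) with the family (13).

### A. Averaged Criteria

The order $n^{2/3}$ remains necessary if error probability and distortion are averaged over messages, as in [1], provided the error probability is $o(n^{-1/3})$.

Consider a code with mean type $P$, and put $\theta=c/\sqrt{1+nP(2)}$. The channels of $q^\circ+\theta u^1$ and $q^\circ+\theta u^2$ differ only at input $2$. The two joint laws of message and output therefore have divergence at most $KnP(2)\theta^2$. For small $c$, Pinsker's inequality puts them within total variation $1/6$.

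A wrong guess increases $\ell_1$ by at least $3\theta$. By (3), the mean of the two distortions is at least

$$\frac14+\frac{P(0)}4+\theta\Big(P(0)-P(1)+\frac{P(2)}2\Big)+\frac{3\theta}2\Big(P(1)-\frac16\Big).$$

The coefficient of $\theta$ is at least $1/4$. Hence the worst-case distortion is at least

$$\frac14+\frac{P(0)}4+\frac{c}{\sqrt{1+nP(2)}}.\tag{15}$$

The same argument bounds $\rho_n(P)$ from below by (15).

At $D=3/8$, (15) forces $a\ge c/\sqrt{1+nb}$, and therefore $a+b\ge cn^{-1/3}$. Fano's inequality and (11) give $\log M\le nC(D)-cn^{2/3}$ for large $n$.

### B. An Intermediate Exponent

A vanishing $\kappa$ does not restore the square-root law. We show that $B_n$ has exact order $n^{3/5}$ at $D=27/86$.

Write $P=(\frac{11}{43}-a,\frac{32}{43}+a-b,b)$, and let $P_0$ be the point $a=b=0$. The Bernoulli laws with parameters $1/2$ and $1/4$ have equal divergence from the one with parameter $16/43$. Consequently

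$$I(P,V_{q^\circ})=I(P_0,V_{q^\circ})-\frac a2\log\frac{64}{27}-D_{\rm KL}\Big(\frac{16}{43}+\frac a2-\frac b4\ \Big\|\ \frac{16}{43}\Big).$$

Along both segments of (13), $I(P_0,V_q)$ has positive derivative and $P_0\cdot d_q^*$ has negative derivative. Thus, near $P_0$, we have $F(P)=I(P,V_{q^\circ})$ and $\rho(P)=D-a/4$. Every feasible $P$ has $a\ge0$. It follows that $P_0$ is optimal and that $C(D)-F(P)\ge c(a+b^2)$ for feasible $P$. Near $P_0$, the reverse inequality holds with another constant.

By (15), $\rho_n(P)\le D$ forces $a\ge c/\sqrt{1+nb}$, and hence $a+b^2\ge cn^{-2/5}$. Lemma 1(a) gives $B_n\ge cn^{3/5}$ for large $n$.

For the upper bound, take $b=n^{-1/5}$ and use an estimator that is optimal for a minimum-distance estimate of $q$. By (6), $\rho_n(P)\le\rho(P)+K/\sqrt{nb}$. Taking $a$ to be a large multiple of $n^{-2/5}$ and applying Lemma 1(b) gives $B_n=O(n^{3/5})$.

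## VII. Conclusions

With unknown state statistics, the estimation cost must be evaluated on mixtures of the distributions that the receiver cannot tell apart. Even when it can tell them all apart, learning the estimator can cost order $n^{2/3}$ nats, which dominates the usual coding penalty. We found the coefficient of this term for identifiable polyhedral families with common support, above the minimum distortion and under per-message constraints. The examples show that neither identifiability nor polyhedrality can be dropped. A general coefficient for non-identifiable polyhedral families, and one for averaged criteria, remain to be found.

## References

[1] W. Zhang, S. Vedantam, and U. Mitra, "A constrained channel coding approach to joint communication and channel estimation," arXiv:0801.1136, 2008.

[2] W. Zhang, S. Vedantam, and U. Mitra, "Joint transmission and state estimation: A constrained channel coding approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:1104.0547.

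[3] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, 1959.

[4] C. Choudhuri, Y.-H. Kim, and U. Mitra, "Causal state communication," arXiv:1203.6027.

[5] M. Kobayashi, G. Caire, and G. Kramer, "Joint state sensing and communication: Optimal tradeoff for a memoryless case," arXiv:1805.05713.

[6] Y. Chen, T. Oechtering, M. Skoglund, and Y. Luo, "On general capacity-distortion formulas of integrated sensing and communication," arXiv:2310.11080.

[7] M.-C. Chang, S.-Y. Wang, T. Erdoğan, and M. R. Bloch, "Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states," arXiv:2210.07963.

[8] H. Wu and H. Joudeh, "Joint communication and channel discrimination," arXiv:2208.07450.

[9] Y. Polyanskiy, "On dispersion of compound DMCs," in *Proc. Allerton Conf.*, 2013.

[10] H. Robbins, "An empirical Bayes approach to statistics," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, 1956.

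[11] A. Rustichini, "Minimizing regret: The general case," *Games Econ. Behav.*, vol. 29, 1999.

[12] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Regret minimization under partial monitoring," *Math. Oper. Res.*, vol. 31, 2006.

[13] P. N. Somerville, "Some problems of optimum sampling," *Biometrika*, vol. 41, 1954.

[14] K. Hirano and J. R. Porter, "Asymptotics for statistical treatment rules," *Econometrica*, vol. 77, 2009.

[15] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[16] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[18] A. V. Carter, "Deficiency distance between multinomial and multivariate normal experiments," *Ann. Statist.*, vol. 30, 2002.

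[19] F. Ouimet, "A precise local limit theorem for the multinomial distribution and some applications," arXiv:2001.08512.

[20] J. M. Danskin, "The theory of max-min, with applications," *SIAM J. Appl. Math.*, vol. 14, 1966.
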